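# Sharp limits of the surface integral formula for probability gradients of convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\vartheta\mapsto C(\vartheta)$ be a one-parameter family of convex bodies in $\mathbb R^s$, $s\ge2$, with a weakly continuous weak derivative. Under a Lipschitz condition in the Hausdorff distance, Pflug and Weisshaupt write the derivative of $\mathbb P\{\xi\in C(\vartheta)\}$ as a surface integral, which can be estimated by sampling. We determine how much regularity of the weak derivative can replace this condition. A concave modulus of continuity $\omega$ in the bounded Lipschitz norm guarantees the surface formula for almost every $\vartheta$ if and only if $\int_0^1\omega(h)h^{-3/2}dh<\infty$. When the integral diverges, we construct bodies which grow at every $\vartheta$ although almost all of their boundary is at rest. They can be made to satisfy any prescribed non-Lipschitz modulus in the Hausdorff distance. For $\omega(h)=h^\alpha$ with $1/(s+1)\le\alpha\le1/2$, the weak derivative has Hausdorff dimension at least $s+1-1/\alpha$ for almost every $\vartheta$, and this bound is attained.

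## 1 Introduction

Gradient methods for problems with a probability objective require the derivative of $p(\vartheta)=\mathbb P\{\xi\in C(\vartheta)\}$, where $\xi$ has a continuous density $g$. Since the work of Raik [11] and Uryasev [12], this derivative has been expressed by integrals over the boundary of $C(\vartheta)$. Pflug and Weisshaupt [10], building on [13], obtain such an expression from the weak derivative $\nu_\vartheta$ of a convex-valued mapping. This is a signed measure on $\partial C(\vartheta)$ with $p'(\vartheta)=\int g\,d\nu_\vartheta$. If it has a density $f_\vartheta$ with respect to the surface area measure, then
$$p'(\vartheta)=\int_{\partial C(\vartheta)}g\,f_\vartheta\,do_{\partial C(\vartheta)},\tag{1}$$
and sampling boundary points gives an unbiased estimate. In [10] the density is secured by the sufficient condition (SC): the mapping is Lipschitz in the Hausdorff distance. The polyhedra studied there satisfy (SC). For a related notion of differentiation of sets, see [5].

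This article asks how far (1) extends for general convex bodies, and how small the part of the boundary carrying the gradient can be when (1) fails.

Since directional derivatives involve only one line, we let $\vartheta$ range over an open interval. A convex-valued mapping is *continuously weakly differentiable* if there are finite signed measures $\nu_\vartheta$ such that, for each continuous $\psi$ with compact support, $\vartheta\mapsto\int_{C(\vartheta)}\psi\,dx$ is continuously differentiable with derivative $\nu_\vartheta(\psi)=\int\psi\,d\nu_\vartheta$. A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ which vanishes exactly at $0$. Put
$$\|\nu\|_*=\sup\{\nu(\psi):|\psi|\le1,\ \operatorname{Lip}\psi\le1\}.$$
For a modulus $\omega$, we call a continuously weakly differentiable mapping *$\omega$-regular* if, for some constant $K$,
$$\|\nu_\vartheta-\nu_{\vartheta'}\|_*\le K\omega(|\vartheta-\vartheta'|).$$
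For $\omega(h)=h^\alpha$ we say *$\alpha$-regular*. The condition gives $p'$ the modulus of continuity $O(\omega)$ for every bounded Lipschitz density.

A singular one-sided derivative at a single parameter is easy to produce, by cutting a cap of volume $\vartheta$ from a ball. The closest precedents for singular behaviour on a whole interval are the planar space-filling curves of Pach and Rogers [8], Bochi and Milet [2] and Paszkiewicz [9]. Their initial segments are convex sets which grow from one moving point. Katok's example [6] is also related: there, Lebesgue measure has atomic conditional measures on the smooth leaves of a foliation. These constructions are qualitative. We know of no earlier integral criterion for (1), or dimension formula for weak derivatives. The effect behind ours resembles Berman's principle [1] that a path with a smooth occupation density must be irregular.

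The proofs use several known ideas. Lemma 1 adapts the method of sliding paraboloids [3], and Lemma 2 uses Glaeser's bound for the derivative of a nonnegative function [4]. The examples are variants of Riesz products [14], with concentrated oscillations of the kind used in convex integration [7].

Section 2 gives an elementary example, and section 3 states the main theorem. Section 4 develops two local estimates, from which section 5 derives the lower bounds. Section 6 constructs the extremal mappings. Standard auxiliary facts are proved in the Appendix.

We write $n=s-1$, $Q_R=(-R,R)^n$, and $(x,z)$ for points of $\mathbb R^n\times\mathbb R$. Dimension means Hausdorff dimension. The constant $K$ may change from line to line. In calculations the parameter is called $t$.

## 2 A motivating example

Let $1<\beta\le2$ and $\gamma>\beta$, and let $\phi\ne0$ be smooth with support in the unit ball of $\mathbb R^n$. For $|t|<1$ put $r=|t|^{1/\gamma}$ and
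$$C(t)=\{(x,z):-2\le z\le-|x|^\beta+v_t(x)\},\qquad v_t(x)=c\operatorname{sgn}(t)\,r^\beta\phi(x/r),\quad v_0=0.$$
The Hessian of $|x|^\beta$ is at least $\beta(\beta-1)r^{\beta-2}$ for $0<|x|\le r$, so these bodies are convex if $c>0$ is small. For $t\neq0$,
$$\partial_tv_t=c\,r^{\beta-\gamma}\Phi(x/r),\qquad \Phi(y)=\frac{\beta\phi(y)-y\cdot\nabla\phi(y)}{\gamma},\qquad\int\Phi=\frac{\beta+n}{\gamma}\int\phi .$$
In particular, $t\mapsto v_t$ is Hölder with exponent $\beta/\gamma$ in the supremum norm. Proposition 2 of the Appendix applies in each of the following cases.

**(a)** Take $\beta=2$, $\gamma=5/2$ and $\int\phi=0$. Then $\partial_t^2v_t$ has integral zero, so $\|\partial_t^2v_t\|_*\le Kr^{n-2}\le K|t|^{-2/5}$. The mapping is therefore $3/5$-regular. It violates (SC), because $\operatorname{Haus}(C(t),C(0))$ has order $|t|^{4/5}$.

**(b)** Take $\gamma=\beta+n$ and $\int\phi=1$. Then $\int\psi\,\partial_tv_t\,dx=c\int\psi(ry)\Phi(y)\,dy$. The mapping is $1/\gamma$-regular and $\nu_0$ is an atom. As $\beta\downarrow1$, the exponent approaches $1/s$.

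The atom in (b) sits at a point of infinite curvature. We shall see that such points are negligible for almost every parameter. The following heuristic suggests what happens elsewhere. A boundary patch of width $r$ can move relative to its surroundings by only about $r^2$ before convexity is lost. A derivative carried by $r^{-D}$ such patches must therefore move by a distance $r$ within time $r^{s+1-D}$. This points to the relation $\alpha=1/(s+1-D)$.

## 3 The main theorem and its consequence for sampling

**Definition 1.** A point of $\partial C(\vartheta)$ is *at rest* if it has a neighbourhood $U$ such that $C(\vartheta')\cap U=C(\vartheta)\cap U$ for all $\vartheta'$ near $\vartheta$. A continuously weakly differentiable mapping *grows on* the compact sets $\Sigma_\vartheta\subset\partial C(\vartheta)$ if it is increasing and, for every $\vartheta$:

- $\partial C(\vartheta)$ is of class $C^2$ with positive curvature;
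- $\nu_\vartheta$ is a nonzero positive measure;
- every boundary point outside $\Sigma_\vartheta$ is at rest.

In this situation $\nu_\vartheta$ is carried by $\Sigma_\vartheta$.

**Main Theorem.** *Let $s\ge2$, let $\omega$ be a modulus, and consider the condition*
$$\int_0^1\frac{\omega(h)}{h^{3/2}}\,dh<\infty.\tag{2}$$

*(i) If (2) holds, every $\omega$-regular mapping satisfies $\nu_\vartheta\ll o_{\partial C(\vartheta)}$ for almost every $\vartheta$. If $\omega(h)=h^\alpha$ with $1/2<\alpha\le1$, this holds for every $\vartheta$.*

*(ii) Suppose that (2) fails, and let $\tilde\omega$ be any modulus with $\tilde\omega(h)/h\to\infty$ as $h\downarrow0$. There is an $\omega$-regular mapping on $(0,1)$ which grows on sets of surface measure zero and satisfies*
$$\operatorname{Haus}(C(\vartheta),C(\vartheta'))\le\tilde\omega(|\vartheta-\vartheta'|).$$

*Now let $1/(s+1)\le\alpha\le1/2$ and $D=s+1-1/\alpha$.*

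*(iii) For every $\alpha$-regular mapping and almost every $\vartheta$, the measure $|\nu_\vartheta|$ vanishes on all Borel sets of dimension less than $D$. For every $\vartheta$, it vanishes on those of dimension less than $D-1$.*

*(iv) There is an $\alpha$-regular mapping on $(0,1)$ which grows on sets of dimension at most $D$.*

Parts (i) and (iii) assume neither monotonicity nor smoothness of the bodies. By example (a), the hypothesis of (i) does not imply (SC). By example (b), "almost every" cannot be removed from the first assertion of (iii) when $1/(s+1)<\alpha<1/s$. We do not claim that the bound $D-1$ at exceptional parameters is optimal for all $\alpha$.

Part (ii) shows that no weaker modulus can replace the Lipschitz bound in (SC), even for nested, $1/2$-regular families of $C^2$ bodies. It also marks a limit of boundary sampling. Algorithm 1 of [10] draws a point from the law proportional to $g\cdot o_{\partial C(\vartheta)}$ and returns a multiple of the normal velocity there. Applied to the bodies in (ii), this rule returns zero with probability one, for every $\vartheta$. Yet $p'(\vartheta)>0$ for every $\vartheta$ and every positive continuous density, including all nondegenerate normal densities.

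## 4 Weak derivatives in local coordinates

By Proposition 1 of the Appendix, it suffices to prove (i) and (iii) in the following setting. The function $u(t,x)=u_t(x)$ is continuous on $I\times Q_{11}$, where $I$ is an open interval. Each $u_t$ is convex and $\Lambda$-Lipschitz. The measures $m_t=\partial_tu_t$ are weakly continuous in $t$, have bounded total variation, and satisfy
$$|m_t(\phi)-m_{t'}(\phi)|\le K(\|\phi\|_\infty+\operatorname{Lip}\phi)\,\omega(|t-t'|),\qquad\phi\in C_c^\infty(Q_{11}).\tag{3}$$
We have to study $m_t$ on $Q_1$.

**Definition 2.** A point $x\in Q_3$ is a *$\rho$-contact point* of $u_t$ if there is a vector $v$ with $|v|\le\Lambda$ and
$$u_t(y)\le u_t(x)+v\cdot(y-x)+\frac{|y-x|^2}{2\rho}\qquad(y\in\overline Q_{10}).$$
It is a *contact point* if this holds for some $\rho>0$.

By convexity, $v$ is then the gradient of $u_t$ at $x$, and $u_t(y)\ge u_t(x)+v\cdot(y-x)$. Lebesgue almost every point is a contact point. We need the corresponding fact for the possibly singular measure $|m_t|$.

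**Lemma 1.** *For almost every $t$, $|m_t|$-almost every point of $Q_1$ is a contact point of $u_t$.*

**Proof.** Let $M=\partial_tu=m_t\,dt$, so that $|M|=|m_t|\,dt$. Fix an open interval $I'$ with compact closure in $I$, and choose $R\in(1,2)$ with $|M|(I\times\partial Q_R)=0$. For $2\Lambda\rho<1$, let $\Gamma_\rho$ be the compact set of pairs $(t,x)\in\overline{I'}\times\overline Q_{R+2\Lambda\rho}$ such that $x$ is a $\rho$-contact point of $u_t$.

Let $u^\varepsilon$ be the convolution of $u$ with a smooth probability density supported in the $\varepsilon$-ball $B_\varepsilon$ of $\mathbb R^{1+n}$. Define $\Gamma^\varepsilon_\rho$ in the same way for $u^\varepsilon$. On $I'\times Q_R$ put
$$w^\varepsilon(t,y)=\max_{x\in\overline Q_{10}}\Big(u^\varepsilon(t,x)-\frac{|x-y|^2}{2\rho}\Big).$$
This function is Lipschitz, and $0\le w^\varepsilon-u^\varepsilon\le\Lambda^2\rho/2$.

A maximizer $x$ satisfies $|x-y|\le2\Lambda\rho$. Hence $y=x-\rho\nabla_xu^\varepsilon(t,x)$ and $(t,x)\in\Gamma_\rho^\varepsilon$. Wherever $\partial_tw^\varepsilon(t,y)$ exists, it equals $\partial_tu^\varepsilon(t,x)$. On $\Gamma^\varepsilon_\rho$ the eigenvalues of $D_x^2u^\varepsilon$ lie in $[0,1/\rho]$, so the Jacobian of $x\mapsto x-\rho\nabla_xu^\varepsilon$ lies in $[0,1]$. The area formula, applied for each $t$, gives
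$$\int_{I'\times Q_R}|\partial_tw^\varepsilon|\le\int_{\Gamma_\rho^\varepsilon}|\partial_tu^\varepsilon|\le|M|(\Gamma_\rho^\varepsilon+B_\varepsilon).$$

As $\varepsilon\to0$, all limit points of the sets $\Gamma^\varepsilon_\rho$ belong to $\Gamma_\rho$. The upper limit of the right side is thus at most $|M|(\Gamma_\rho)$. For $\phi\in C^1_c(I'\times Q_R)$ with $|\phi|\le1$, we obtain
$$|M(\phi)|=\Big|\int u\,\partial_t\phi\Big|\le|M|(\Gamma_\rho)+\tfrac12\Lambda^2\rho\,\|\partial_t\phi\|_1 .$$

Let $\Gamma$ be the Borel set of all pairs $(t,x)$ for which $x$ is a contact point of $u_t$. Let $\rho\to0$ and then take the supremum over $\phi$. Since $|M|$ does not charge the boundary of $I'\times Q_R$, this yields
$$|M|(I'\times Q_R)\le|M|\big(\Gamma\cap(I'\times Q_R)\big).$$
The assertion follows. □

We next bound $m_t$ on test functions which live at a single scale $r\in(0,1]$. Fix a nonnegative $\chi\in C_c^\infty(Q_1)$ whose integer translates sum to $1$. Fix also $\zeta\in C_c^\infty(Q_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Q_1$. For $k\in\mathbb Z^n$ put $\chi_k(x)=\chi(x/r-k)$ and $\zeta_k(x)=\zeta(x/r-k)$. Only indices for which the support of $\chi_k$ meets $Q_3$ will be used.

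The *amplitudes at scale $r$* of $F\in C_c^\infty(Q_3)$ are
$$a_k=\max_{0\le l\le3}r^l\|D^l(\chi_kF)\|_\infty .$$
For a set $S$ of indices let $F_S=\sum_{k\in S}\chi_kF$. Fix $t\in I$, a coordinate $i$, and $h_0\in(0,1/4]$ with $[t-h_0,t+h_0]\subset I$. Put $c_k=\int u_t\,\partial_i^2\zeta_k\,dx\ge0$.

**Lemma 2.** *For $0<h\le h_0$,*
$$|m_t(r^2\partial_i^2F_S)|\le K\Big(\frac{r^2}{h}\sum_{k\in S}a_kc_k+\frac{\omega(h)}r\max_{k\in S}a_k\Big).\tag{4}$$
*Moreover, $\sum_kc_k\le K$ and $c_k\le Kr^{n-1}$. If $rk$ is within distance $Lr$ of a $\rho$-contact point of $u_t$, then $c_k\le K_{L,\rho}\,r^n$.*

**Proof.** The function $G=\sum_{k\in S}a_k\zeta_k$ dominates $|F_S|$. By convexity,
$$q_\pm(t')=r^2\int u_{t'}\,\partial_i^2(G\pm F_S)\,dx\ge0\qquad(t'\in I).$$
By (3), $|q_\pm'(t')-q_\pm'(t)|\le H$ for $|t'-t|\le h$, where $H=Kr^{-1}\omega(h)\max_Sa_k$. Moving a distance $h$ from $t$ in the direction of decrease gives
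$$0\le q_\pm(t)-h|q_\pm'(t)|+hH.$$
Now $q_+(t)+q_-(t)=2r^2\sum_Sa_kc_k$ and $q_+'(t)-q_-'(t)=2m_t(r^2\partial_i^2F_S)$. This proves (4).

The positive measure $\partial_i^2u_t$ is finite on $Q_6$, and $\sum_k\zeta_k\le4^n$, so $\sum_kc_k\le K$. Subtracting an affine function from $u_t$ does not change $c_k$. After subtraction of a constant, $u_t$ is $O(r)$ on the support of $\zeta_k$. After subtraction of the tangent function at a nearby contact point, it is $O(r^2)$ there. Since $\|\partial_i^2\zeta_k\|_1\le Kr^{n-2}$, the remaining bounds follow. □

## 5 The proof of the lower bounds

Fix $t$ and write $m=m_t$. If $m(E)=0$ for all compact subsets $E$ of a Borel set, then $|m|$ vanishes on that set. It therefore suffices to treat compact sets $E\subset Q_1$. For the assertions about almost every $t$, Lemma 1 allows us to assume that $E$ consists of $\rho$-contact points for one fixed $\rho$. Constants may depend on $t$ and $\rho$.

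Let $r_j=2^{-j}$. For a kernel $\phi$ write $\phi_r=r^{-n}\phi(\cdot/r)$, and dilate measures in the same mass-preserving way. We use the kernels $\eta,\Psi^i,\Xi^i$ of Proposition 3.

**Proof of (i).** Let $E$ have Lebesgue measure zero. Let $f$ be the indicator of $E+r_J\overline Q_1$, and put $\varepsilon_J=\int f$. Then $\varepsilon_J\to0$ as $J\to\infty$. The functions $f*\eta_{r_J}$ are uniformly bounded, equal $1$ on $E$, and vanish outside $E+2r_J\overline Q_1$. Hence $m(f*\eta_{r_J})\to m(E)$.

By telescoping,
$$f*\eta_{r_J}=f*\eta+\sum_{i=1}^n\sum_{0\le j<J}r_j^2\partial_i^2F^{i,j},\qquad F^{i,j}=f*\Psi^i_{r_j}.\tag{5}$$
The first term is uniformly $O(\varepsilon_J)$. Fix $i$, and let $a_{j,k}$ be the amplitudes of $F^{i,j}$ at scale $r_j$. They are bounded by a constant $K_0$, and they vanish unless $r_jk$ is within $Kr_j$ of $E$. By Proposition 4,
$$\sum_{j,k}r_j^na_{j,k}^2\le K\varepsilon_J.\tag{6}$$

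Assume (2), and assume that $E$ consists of $\rho$-contact points. Fix $\delta\in(0,1)$. For $l\ge0$ put
$$S_{j,l}=\{k:2^{-l-1}<a_{j,k}/K_0\le2^{-l}\},\qquad h_{j,l}=\delta\,2^lr_j^2 .$$
If $h_{j,l}\le h_0$, Lemma 2 with $h=h_{j,l}$ bounds the contribution of $S_{j,l}$ to $m(f*\eta_{r_J})$ by
$$\frac K\delta\sum_{k\in S_{j,l}}r_j^na_{j,k}^2+K\sqrt\delta\;2^{-l/2}\,\frac{\omega(h_{j,l})}{\sqrt{h_{j,l}}}.$$
By (6), the first terms sum to at most $K\varepsilon_J/\delta$. For fixed $l$, the numbers $h_{j,l}$ form a geometric sequence with ratio $1/4$. The sum of $\omega(h_{j,l})/\sqrt{h_{j,l}}$ over the relevant $j$ is therefore at most a constant times the integral in (2). Thus the second terms sum to at most $K\sqrt\delta$.

If $h_{j,l}>h_0$, the amplitudes in $S_{j,l}$ are at most $K\delta r_j^2$. All such groups together contribute to (5) a function of supremum norm at most $K\delta\sum_jr_j^2$.

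Consequently $|m(f*\eta_{r_J})|\le K(\varepsilon_J/\delta+\sqrt\delta)$. Letting $J\to\infty$ and then $\delta\to0$ gives $m(E)=0$.

Now let $\omega(h)=h^\alpha$ with $\alpha>1/2$, and drop the contact assumption. Apply Lemma 2 to all indices at scale $r_j$, with $\sum_kc_k\le K$ and $h=h_0r_j^{3/(1+\alpha)}$. Since $a_{j,k}\le K\min(1,r_j^{-n}\varepsilon_J)$, we get
$$|m(r_j^2\partial_i^2F^{i,j})|\le K\min(1,r_j^{-n}\varepsilon_J)\,r_j^{(2\alpha-1)/(1+\alpha)}.$$
The sum over $j$ tends to zero by dominated convergence. So $m(E)=0$ for every $t$. □

**Proof of (iii).** Let $E$ consist of $\rho$-contact points, with $\dim E<D'<D$. Note that $D\le n$. For any $J$, we can cover $E$ by finitely many balls centred in $E$, of which $N_j$ have radius $r_j$, with $j\ge J$ and $\sum_jN_jr_j^{D'}\le1$.

Choose smooth functions $0\le e_j\le1$ which equal $1$ on the balls of radius $r_j$, vanish outside the doubled balls, and satisfy $\|D^le_j\|_\infty\le Kr_j^{-l}$ for $l\le3$. Put
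$$f_j=e_j\prod_{J\le j'<j}(1-e_{j'}).$$
Since $\sum_{j'\le j}r_{j'}^{-1}\le2r_j^{-1}$, the Leibniz rule gives $\|D^lf_j\|_\infty\le Kr_j^{-l}$ for $l\le3$. Also $\|f_j\|_1\le Kr_j^{n-D'}$. The sum $\sum_jf_j=1-\prod_j(1-e_j)$ takes values in $[0,1]$, equals $1$ on $E$, and vanishes at distance more than $2r_J$ from $E$. Hence $\sum_jm(f_j)\to m(E)$ as $J\to\infty$.

We decompose
$$f_j=f_j*\eta+\sum_{i=1}^n\Big(\sum_{0\le l<j}r_l^2\partial_i^2(f_j*\Psi^i_{r_l})+r_j^2\partial_i^2(f_j*\Xi^i_{r_j})\Big).$$
The first term is uniformly $O(r_j^{n-D'})$. Every other term has the form $r^2\partial_i^2F$ with $r_j\le r\le1$. Here $F$ is supported within $Kr$ of $E$, and its amplitudes at scale $r$ satisfy
$$\max_ka_k\le K,\qquad r^n\sum_ka_k\le Kr_j^{n-D'}.$$
For the terms with $\Psi^i$, this follows from $a_k\le Kr^{-n}\int_{r(k+Q_2)}f_j$. For the term with $\Xi^i$, it follows from the derivative bounds on $f_j$ and the fact that at most $KN_j$ amplitudes are nonzero.

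Define $\gamma>0$ by $\gamma(1+1/\alpha)=D-D'$, and take $h=(r\,r_j^\gamma)^{1/\alpha}$. For large $J$ we have $h\le h_0$. Since $2-1/\alpha\le0$ and $r\ge r_j$, Lemma 2 gives
$$|m(r^2\partial_i^2F)|\le K\big(r^{2-1/\alpha}\,r_j^{n-D'-\gamma/\alpha}+r_j^\gamma\big)\le Kr_j^\gamma .$$
Thus $\sum_{j\ge J}|m(f_j)|\le K\sum_{j\ge J}(j+1)2^{-\gamma j}\to0$, and $m(E)=0$.

Without the contact assumption we use $c_k\le Kr^{n-1}$. This replaces $r^{2-1/\alpha}$ by $r^{1-1/\alpha}$, and the same argument works with $D-1$ in place of $D$. □

## 6 The construction of the extremal mappings

We start from a smooth velocity on the upper part of a sphere and repeatedly concentrate it on a smaller moving set.

Let $\mathcal P$ be the class of smooth functions $P\ge0$ on $[0,1]\times\mathbb R^n$ which vanish for $|x|\ge1/2$. The *sections* of $P$ are the sets $\{x:(t,x)\in\operatorname{supp}P\}$. For a difference $Z$ of two such functions, write $Z_t=Z(t,\cdot)$ and $\hat Z_t=\int_0^tZ_{t'}\,dt'$, and define the norm
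$$\mathcal N(Z)=\sup_t\big(\|\hat Z_t\|_{C^2}+\|Z_t\|_*\big)+\sup_{t\ne t'}\Big(\frac{\|Z_t-Z_{t'}\|_*}{\omega(|t-t'|)}+\frac{\|\hat Z_t-\hat Z_{t'}\|_\infty}{\tilde\omega(|t-t'|)}\Big).$$
Derivatives are measured in operator norm. We call $P'\in\mathcal P$ an *$\varepsilon$-refinement* of $P$ if $\operatorname{supp}P'\subset\operatorname{supp}P$ and $\mathcal N(P'-P)\le\varepsilon$.

We shall use the following form of integration by parts. Let $V$ be smooth and $1$-periodic with mean zero, and let $V_1,V_2,\dots$ be its successive periodic primitives of mean zero. Let $\partial$ be a partial derivative in $t$ or $x$, and let $\varphi$ be affine with $\partial\varphi=\lambda\ne0$. Induction on $L$ gives
$$A\,V(\varphi)=\partial\Big(\sum_{l=1}^L\frac{(-1)^{l-1}}{\lambda^l}\,\partial^{l-1}A\;V_l(\varphi)\Big)+\frac{(-1)^L}{\lambda^L}\,\partial^LA\;V_L(\varphi).\tag{7}$$
For a spatial derivative it follows that, at each time,
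$$\|A\,V(\varphi)\|_*\le\max_{1\le l\le L}\|V_l\|_\infty\Big(\sum_{l=1}^L\frac{\|\partial^{l-1}A\|_1}{|\lambda|^l}+\frac{\|\partial^LA\|_1}{|\lambda|^L}\Big).\tag{8}$$
Below, $\tau$ stands for $|t-t'|$.

**Lemma 3.** *Suppose that (2) fails and that $\tilde\omega(h)/h\to\infty$ as $h\downarrow0$. For $0<\varepsilon<1/4$, every $P\in\mathcal P$ has an $\varepsilon$-refinement whose sections have Lebesgue measure at most $15\varepsilon$.*

**Proof.** We use a different frequency on each of many thin strips. The modulus determines the widths of the strips.

Let $\omega'$ be the right derivative of $\omega$, and put $d_j=\omega'(4^{-j})-\omega'(4^{1-j})\ge0$ for $j\ge1$. Monotonicity of $\omega'$ gives, for $0\le h\le1$,
$$\sum_jd_j\min(h,4^{-j})\le\omega(h)\le\omega'(1)h+\sum_jd_j\min(h,4^{1-j}).$$
Put $q_j=2^{-j}d_j$. Since $\int_0^1\min(h,4^{1-j})h^{-3/2}dh\le8\cdot2^{-j}$, these inequalities and the failure of (2) imply
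$$\sum_jq_j=\infty,\qquad\sum_jq_j\min(2^jh,2^{-j})\le\omega(h).\tag{9}$$

Choose a smooth $1$-periodic $w\ge0$ with mean $1$ and support in $[0,\varepsilon]+\mathbb Z$. Choose $\theta\in C_c^\infty(0,1)$ with $0\le\theta\le1$ and $\theta=1$ on $[\varepsilon,1-\varepsilon]$. Parameters $\Omega\ge1$, $\delta>0$ and $J$ will be fixed at the end, and constants do not depend on them.

For those $j\ge J$ with $\delta q_j\ge2^{-j/2}$, put $\ell_j=\min(1,\delta q_j)$. These numbers have infinite sum. Hence finitely many adjacent intervals $I_j$ of lengths $\ell_j$, with distinct indices $j$, cover $[-1,1]$ and have total length at most $3$. Let $\theta_j$ be $\theta$ rescaled to $I_j$, and set
$$\varphi_j=2^jx_1-\Omega4^jt,\qquad A_j=P\,\theta_j(x_1),\qquad Z^j=A_j\,(w(\varphi_j)-1).$$
Put $Z=\sum_jZ^j$ and $P'=P+Z$. The $\theta_j$ have disjoint supports, so $P'\in\mathcal P$ and $\operatorname{supp}P'\subset\operatorname{supp}P$.

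If $x$ belongs to a section of $P'$ and $x_1\in I_j$, then either $x_1$ is within $\varepsilon\ell_j$ of an endpoint, or $\varphi_j\in[0,\varepsilon]+\mathbb Z$. As $2^j\ell_j\ge1$, these values of $x_1$ have measure at most $5\varepsilon\ell_j$. Every section therefore has measure at most $15\varepsilon$.

For $l\le2$, the spatial derivatives of order $l$ of $A_j$ and $\partial_tA_j$ are bounded by $K\ell_j^{-l}\le K2^{jl}$. Their spatial supports have measure at most $\ell_j$. Formula (7) in the time variable, with $L=1$, gives $\|\hat Z^j_t\|_{C^2}\le K/\Omega$. Since the strips are disjoint and $|Z|\le K$,
$$\|\hat Z_t\|_{C^2}\le K/\Omega,\qquad\|\hat Z_t-\hat Z_{t'}\|_\infty\le K\min(\tau,1/\Omega).\tag{10}$$

Formula (8) in the variable $x_1$, with $L=2$, gives
$$\|Z^j_t\|_*\le K(2^{-j}\ell_j+4^{-j}\ell_j^{-1})\le K2^{-j}\ell_j,$$
because $\ell_j^2\ge2^{-j}$. Applied to both terms of
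$$\partial_tZ^j=\partial_tA_j\,(w(\varphi_j)-1)-\Omega4^jA_j\,w'(\varphi_j),$$
it gives $\|\partial_tZ_t^j\|_*\le K\Omega2^j\ell_j$. By (9),
$$\|Z_t\|_*\le K2^{-J},\qquad\|Z_t-Z_{t'}\|_*\le K\Omega\sum_j\ell_j\min(2^j\tau,2^{-j})\le K\Omega\delta\,\omega(\tau).\tag{11}$$

The assumption on $\tilde\omega$ implies that $\sup_\tau\min(\tau,1/\Omega)/\tilde\omega(\tau)\to0$ as $\Omega\to\infty$. Choose $\Omega$ large, then $\delta$ small and $J$ large. Then (10) and (11) give $\mathcal N(Z)\le\varepsilon$. □

To lower the dimension as well, we multiply waves of many frequencies at the same place.

**Lemma 4.** *Let $\omega(h)=\tilde\omega(h)=h^\alpha$ with $1/(n+2)\le\alpha<1/2$. Let $D'>n+2-1/\alpha$ and $\varepsilon>0$. Every $P\in\mathcal P$ has an $\varepsilon$-refinement each of whose sections can be covered by sets $U_k$ with $\sum_k(\operatorname{diam}U_k)^{D'}\le\varepsilon$.*

**Proof.** Choose $\kappa$ and $\sigma$ with
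$$\max(0,n-D')<\kappa,\qquad\kappa+2<\sigma<1/\alpha.$$
Then $\kappa<n$. Choose an integer $N\ge n$ such that
$$(\sigma-\kappa-2)N>2\kappa,\qquad(1-\sigma\alpha)N>\kappa.\tag{12}$$
Next choose a positive integer $q$ so large that $N'=N+nq$ satisfies
$$n\big(N'-\kappa(q-1)\big)-D'(N'-n)<0.\tag{13}$$
This is possible because the coefficient of $q$ is $n(n-\kappa-D')<0$. Finally choose an integer $L$ with $2L\ge\sigma N'$ and $(n-\kappa)L\ge N'$. The only remaining parameter is $b\to\infty$, and constants do not depend on it.

Fix a probability density $w_0\in C_c^\infty(0,1)$ and put
$$w(y)=\sum_{k\in\mathbb Z}b^\kappa w_0(b^\kappa(y-k)).$$
The primitives $V_l$, $l\ge1$, of $V=w-1$ are bounded by $2$, and their $k$-th derivatives are $O(b^{\kappa k})$. Let $i(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$. For $N<j\le N'$ define
$$\varphi_j=b^jx_{i(j)}-b^{\sigma j}t,\qquad P^N=P,\qquad P^j=P^{j-1}w(\varphi_j).$$
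We show that $P'=P^{N'}$ has the required properties for large $b$.

*The sections.* The condition $\varphi_j\in[0,b^{-\kappa}]+\mathbb Z$ confines $x_{i(j)}$ to intervals of length $b^{-j-\kappa}$ and spacing $b^{-j}$. Each of them meets at most $3b^{n-\kappa}$ of the intervals belonging to the index $j+n$. Suppose that a coordinate occurs in $k\ge1$ factors, the last having index $j$. It is then confined to $Kb^{j-\kappa(k-1)}$ intervals of length $b^{-j-\kappa}$, which have total length at most $Kb^{-\kappa k}$. It follows that the sections of $P^j$ have measure at most $Kb^{-\kappa(j-N)}$.

In $P'$ every coordinate occurs $q$ times. Each section of $P'$ is therefore covered by $Kb^{n(N'-\kappa(q-1))}$ boxes of diameter at most $Kb^{n-N'}$. By (13), the sum of the $D'$-th powers of the diameters tends to zero, uniformly in $t$.

*The derivatives.* Fix $j$, and put $A=P^{j-1}$ and $Z=P^j-P^{j-1}=A\,V(\varphi_j)$. Since the number of indices is fixed, it remains to prove $\mathcal N(Z)\to0$.

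We have $\|A\|_\infty\le Kb^{\kappa(j-1-N)}$. Up to constants, each differentiation multiplies this bound by at most

- $b^{\sigma(j-1)+\kappa}\le b^{\sigma j-2}$ for a derivative in $t$;
- $b^{j+\kappa}$ for any spatial derivative;
- $b^{j-n+\kappa}$ for a derivative in $x_{i(j)}$.

By the bound on the sections, the same estimates hold in $L^1(dx)$ without the factor $b^{\kappa(j-1-N)}$.

*The time integral.* Apply (7) in the time variable, with $\lambda=-b^{\sigma j}$, and integrate. The boundary terms are $O(b^{(\kappa-\sigma)j})$. The remainder is $O(b^{\kappa j-2L})$, which is no larger. Each spatial derivative of these terms costs at most $b^{j+\kappa}$. Thus
$$\|\hat Z_t\|_\infty\le Kb^{(\kappa-\sigma)j},\qquad\|\hat Z_t\|_{C^2}\le Kb^{2\kappa-(\sigma-\kappa-2)j}.$$
Since $|Z|\le Kb^{\kappa j}$ and $\sigma(1-\alpha)>\sigma-1>\kappa+1$, we also have
$$\|\hat Z_t-\hat Z_{t'}\|_\infty\le Kb^{\kappa j}\min(\tau,b^{-\sigma j})\le Kb^{-j}\tau^\alpha .$$

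*The dual norm.* Formula (8) in the variable $x_{i(j)}$ gives
$$\|Z_t\|_*\le K(b^{-j}+b^{-(n-\kappa)L})\le Kb^{-j}.$$
Apply it also to both terms of $\partial_tZ=\partial_tA\,V(\varphi_j)-b^{\sigma j}A\,w'(\varphi_j)$. The primitives of $w'$ are $O(b^\kappa)$, so $\|\partial_tZ_t\|_*\le Kb^{\sigma j-j+\kappa}$. Hence
$$\|Z_t-Z_{t'}\|_*\le Kb^{\kappa-j}\min(1,b^{\sigma j}\tau)\le Kb^{\kappa-(1-\sigma\alpha)j}\tau^\alpha.$$
By (12), all four terms of $\mathcal N(Z)$ tend to zero. □

**Proof of (ii) and (iv).** In case (ii), concavity and the failure of (2) imply $\omega(h)/h\to\infty$. We may therefore replace $\tilde\omega$ by $\min(\omega,\tilde\omega)$. In case (iv), the exponent $\alpha=1/2$ is covered by (ii), so we assume $\alpha<1/2$ and take $\omega=\tilde\omega=h^\alpha$. In both cases $\tilde\omega\le\omega$.

Choose a nonzero $P_0\in\mathcal P$, independent of $t$, with $\mathcal N(P_0)\le1/4$. Choose $\varepsilon_k>0$ with
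$$\sum_k\varepsilon_k<\min\Big(\frac14,\int P_0\,dx\Big).$$
Let $P_k$ be an $\varepsilon_k$-refinement of $P_{k-1}$. In case (ii) take it from Lemma 3. In case (iv) take it from Lemma 4, with $D'=D+1/k$.

The sequence is Cauchy for $\mathcal N$. Hence $\hat P_k(t,\cdot)$ converges in $C^2$ to a function $v_t$, and $P_k(t,x)\,dx$ converges in $\|\cdot\|_*$ to a positive measure $m_t$. Both convergences are uniform in $t$. The masses of the $m_t$ are bounded, and they are at least $\int P_0\,dx-\sum_k\varepsilon_k>0$. Moreover $v_t\ge0$, $\partial_tv_t=m_t$, and
$$\|v_t\|_{C^2}\le\tfrac12,\qquad\|m_t-m_{t'}\|_*\le\omega(\tau),\qquad\|v_t-v_{t'}\|_\infty\le\tilde\omega(\tau).\tag{14}$$
In particular, $m_t$ is weakly continuous in $t$.

Define
$$C(t)=\Big\{(x,z):|x|\le1,\ -\sqrt{1-|x|^2}\le z\le\sqrt{1-|x|^2}+v_t(x)\Big\}.$$
The Hessian of $\sqrt{1-|x|^2}$ has all eigenvalues at most $-1$, and $v_t$ vanishes for $|x|\ge1/2$. These sets are therefore increasing convex bodies with $C^2$ boundaries of positive curvature. By (14) and Proposition 2, the mapping is $\omega$-regular and satisfies the Hausdorff bound. Its weak derivative is the lift of $m_t$ to the upper boundary.

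Let $T=\bigcap_k\operatorname{supp}P_k$, and let $\Sigma_t$ be the lift of $\{x:(t,x)\in T\}$. A point outside $T$ has a neighbourhood on which all but finitely many $P_k$ vanish. There $v$ is locally independent of $t$. Hence all boundary points outside $\Sigma_t$ are at rest.

In case (ii), every section of $T$ has measure at most $15\varepsilon_k$ for all $k$, so $\Sigma_t$ has surface measure zero. In case (iv), the covers from Lemma 4 give $\dim\Sigma_t\le D$. This completes the proof of the Main Theorem. □

## Appendix

**Proposition 1.** *Let $t\mapsto C(t)$ be $\omega$-regular. Then $\nu_t$ is carried by $\partial C(t)$. The set $\{(t,y):y\in\partial C(t)\}$ is covered by countably many pieces which, after a similarity of $\mathbb R^s$, have the form*
$$\{(t,x,u_t(x)):t\in I,\ x\in Q_1\},$$
*with $u$ as in section 4. On each piece, $-m_t$ is the image of $\nu_t$ under the bi-Lipschitz projection $(x,u_t(x))\mapsto x$.*

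**Proof.** Let $t\to t_0$. Every open ball in $C(t_0)$ eventually meets $C(t)$. By convexity, every compact subset of the interior of $C(t_0)$ eventually lies in $C(t)$.

Suppose that, along a sequence, $C(t)$ contained points at distance at least $\varepsilon$ from $C(t_0)$. By convexity we could take these points at distance exactly $\varepsilon$. Along a subsequence, their convex hulls with a fixed inner ball would contain a fixed ball disjoint from $C(t_0)$. This contradicts the continuity of the integrals $\int_{C(t)}\psi\,dx$.

Thus the mapping is Hausdorff continuous, and $\nu_t$ is carried by $\partial C(t)$. The uniform boundedness principle shows that the total variation of $\nu_t$ is locally bounded.

Given a point of $\partial C(t_0)$, choose coordinates in which it lies on the negative $z$-axis and $\overline Q_{12}\times[-1,1]$ lies in the interior of $C(t_0)$. For $t$ in a small interval $I$ about $t_0$, the body $C(t)$ contains this box and lies in a fixed ball of radius $R$ about the origin. The functions $u_t(x)=\min\{z:(x,z)\in C(t)\}$ are convex and uniformly bounded on $Q_{12}$. They are therefore uniformly Lipschitz on $Q_{11}$.

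Take $e\in C_c^\infty((-\infty,0))$ with $e=1$ on $[-R,-1]$. For $\phi\in C_c(Q_{11})$,
$$\int_{C(t)}\phi(x)e(z)\,dx\,dz=\text{const}-\int\phi\,u_t\,dx.$$
This identifies $m_t$ and gives (3). Together with the uniform Lipschitz bound, it also gives the joint continuity of $u$. The pieces are relatively open, so countably many suffice. □

**Proposition 2.** *Let the convex bodies $C(t)$ differ only in their upper boundary $z=z_0(x)+v_t(x)$. Assume that $v$ is continuous, that all $v_t$ are supported in one compact set, and that $z_0$ and the $v_t$ are uniformly Lipschitz near this set. Assume also that $\partial_tv_t=m_t$ is a weakly continuous family of signed measures of bounded total variation. Then the mapping is continuously weakly differentiable, $\nu_t$ is the lift of $m_t$ to the upper boundary, and*
$$\|\nu_t-\nu_{t'}\|_*\le K\big(\|m_t-m_{t'}\|_*+\|v_t-v_{t'}\|_\infty\big).$$

**Proof.** Put $\psi_t(x)=\psi(x,z_0(x)+v_t(x))$. As $t'\to t$, we have $\|v_{t'}-v_t\|_1\le K|t'-t|$ and $\|v_{t'}-v_t\|_\infty\to0$. Hence
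$$\int_{C(t')}\psi-\int_{C(t)}\psi=\int\psi_t\,(v_{t'}-v_t)\,dx+o(|t'-t|).$$
The derivative is thus $m_t(\psi_t)$, which is continuous in $t$. The inequality follows from
$$m_t(\psi_t)-m_{t'}(\psi_{t'})=(m_t-m_{t'})(\psi_t)+m_{t'}(\psi_t-\psi_{t'}).\qquad\square$$

**Proposition 3.** *There are $\eta,\Psi^1,\dots,\Psi^n\in C_c^\infty(Q_1)$ with $\int\eta=1$ and $\int\Psi^i=0$, and finite signed measures $\Xi^i$ on $\overline Q_1$, such that*
$$\eta_{1/2}-\eta=\sum_i\partial_i^2\Psi^i,\qquad\delta_0-\eta=\sum_i\partial_i^2\Xi^i.$$

**Proof.** For $n=1$, take $\eta$ with integral $1$ and vanishing first and second moments. Then $\eta_{1/2}-\eta$ is the third derivative of a function in $C_c^\infty(-1,1)$, and $\delta_0-\eta$ is the second derivative of a continuous function supported in $[-1,1]$. For general $n$, take the tensor power and exchange the factors one at a time. □

**Proposition 4.** *Let $\Psi\in C_c^\infty(\mathbb R^n)$ have integral zero, and let $f\in L^2(\mathbb R^n)$. The amplitudes $a_{j,k}$ of $f*\Psi_{r_j}$ at scale $r_j=2^{-j}$ satisfy*
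$$\sum_{j,k}r_j^na_{j,k}^2\le K\|f\|_2^2.$$

**Proof.** The Sobolev inequality on the cubes $r_j(k+Q_1)$ gives
$$\sum_kr_j^na_{j,k}^2\le K\sum_\phi\|f*\phi_{r_j}\|_2^2,$$
where $\phi$ runs through the partial derivatives of $\Psi$ of order at most $n+3$. Each $\phi$ has integral zero, so its Fourier transform at $y$ is $O(\min(|y|,|y|^{-1}))$. The squares of these bounds at the points $2^{-j}y$ have a sum over $j$ which is bounded uniformly in $y$. Plancherel's theorem finishes the proof. □
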